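# The Wald-Type Statistic for Covariance Matrices when the Sample Size is of the Order of the Squared Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald-type statistic for hypotheses about covariance matrices, also known as the asymptotically distribution-free statistic, is notorious for needing very large samples. We derive its limit law for every linear hypothesis about the covariance matrices of several groups, down to sample sizes $N$ of order $d^2$, where $d$ is the dimension. The law contains two explicit skewness terms. They make the test liberal, even for normal data, and one of them pushes the power of the size-corrected test below its level. For homogeneity of covariance matrices in an unbalanced design, the $\chi^2$ approximation, the parametric bootstrap and the wild bootstrap are asymptotically correct if and only if $N\gg d^3$, $N\gg d^{5/2}$ and $N\gg d^2$, respectively. We also construct a corrected Wald test. It needs no resampling and is asymptotically exact and locally unbiased throughout the range.

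## 1. Motivation and Introduction

A linear hypothesis about covariance matrices can be tested without normality by studentizing the empirical covariances with their empirical fourth moments. For one group this gives the asymptotically distribution-free (ADF) statistic of Browne (1984). Sattler, Bathke and Pauly (2019) study it in general MANOVA designs under the name Wald-type statistic (WTS). They justify a $\chi^2$ approximation, a parametric bootstrap and a wild bootstrap for fixed $d$, and ask whether their approach carries over to high dimensions.

Their simulations show that fixed-dimensional theory is a poor guide already for $d=5$. For two normal groups with $N=50$, the $\chi^2$ test of equal covariance matrices has size $0.50$ at nominal level $0.05$, and the parametric bootstrap has size $0.07$. For three groups with $N=80$, the sizes are $0.86$ and $0.13$. Similar failures are well documented in covariance structure analysis (Hu, Bentler and Kano, 1992). Remedies include the $F$ test of Yuan and Bentler (1999) and the modification of Chun, Browne and Shapiro (2018), which addresses ill-conditioning. To our knowledge, it has remained open how many observations these tests need, and what the distribution of the statistic is when $N$ is comparable to the number of covariances.

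The closest results concern Hotelling's $T^2$. Kano (1995) and Fujikoshi (1997) give expansions in fixed dimension. When the dimension is proportional to the sample size, Pan and Zhou (2011) and Li, Pan and Zhou (2026) justify the $F$ approximation for vectors with independent coordinates. Boot and Ligtenberg (2023) allow dependence but require symmetry. All of these are one-sample results.

The WTS is built from vectors of products of coordinates, whose components are dependent and asymmetric. These vectors also miss, by a factor $\sqrt d$, the concentration assumption of recent local laws for dependent coordinates (Ma and Misiakiewicz, 2026). This matters: we show that the $F$ approximation is false for them. High-dimensional tests such as that of Li and Chen (2012) avoid the difficulty by giving up the studentization, and with it affine invariance.

Section 2 introduces the model. The limit law and the corrected test are given in Section 3, and the two bootstraps are analyzed in Section 4. Section 5 contains explicit sizes, thresholds and power functions. All proofs are in the Appendix.

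## 2. Statistical Model and Hypotheses

We observe independent $d$-dimensional vectors $X_1,\dots,X_N$ in $a$ groups of sizes $n_1,\dots,n_a$. We write $k\in i$ if observation $k$ belongs to group $i$. A group quantity carrying the index $k$ refers to the group of $k$. The model is
$$X_k=\mu_i+V_i^{1/2}Z_k,\qquad k\in i,$$
with unknown $\mu_i$ and $V_i>0$. The $Z_k$ are centered, have covariance matrix $I$, and are identically distributed within groups. Everything except $a$ may depend on $N$.

Let $p=d(d+1)/2$, and let $v$ stack the vectors $\operatorname{vech}(V_i)$. We test
$$\mathcal H_0:\ Cv=\zeta,\qquad C=(C_1,\dots,C_a)\in\mathbb R^{f\times ap}.$$
Redundant rows are deleted, so $\operatorname{rank}C=f$. Examples are a given covariance matrix, a linear structure such as compound symmetry or Toeplitz form, homogeneity, equal traces, and factorial hypotheses.

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm. With $Y_k=Z_kZ_k^\top-I$, we assume the following throughout.

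**(A1)** $n_i/N\to\kappa_i\in(0,1]$, $\ d^2=O(N)$, and $\limsup \operatorname{rank}(C_i)/n_i<1$ for each $i$.

**(A2)** There are constants $c_0>0$ and $K_r$, $r\ge2$, such that for all symmetric matrices $A$ and all linear operators $\mathcal M$ on the symmetric matrices,
$$c_0|A|_F\le\|\langle A,Y_k\rangle\|_r\le K_r|A|_F,\qquad 
\|\langle Y_k,\mathcal MY_k\rangle-\mathbb E\langle Y_k,\mathcal MY_k\rangle\|_r\le K_r\sqrt d\,|\mathcal M|_F .$$

The last two conditions in (A1) hold for every $C$ if $\liminf n_i/p>1$ for all $i$. This is essentially the whole range in which the empirical fourth-moment matrices of the groups are invertible.

By Lemma 1, (A2) holds if the coordinates of $Z_k$ are independent, have bounded moments of each order, and have squares whose variances are bounded away from zero. This includes the normal, skew normal and gamma models of Sattler et al. (2019). The upper bounds in (A2) also follow from a Poincaré inequality, without independence. Nothing is assumed about the eigenvalues of the $V_i$.

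## 3. The Test Statistics and their Asymptotics

Let $\hat v$ stack the vectorized empirical covariance matrices, and let $\tilde X_k$ be $X_k$ minus its group mean. For $k\in i$ put
$$\psi_k=\frac1{n_i}C_i\operatorname{vech}\Big(\tilde X_k\tilde X_k^\top-\frac1{n_i}\sum_{l\in i}\tilde X_l\tilde X_l^\top\Big),\qquad \hat S_i=\sum_{k\in i}\psi_k\psi_k^\top .$$
With $\hat S=\sum_i\hat S_i$ and $\check S=\sum_i\frac{n_i}{n_i-1}\hat S_i$, the statistic of Sattler et al. (2019) is
$$WTS=(C\hat v-\zeta)^\top\check S^{-1}(C\hat v-\zeta).$$
The inverse exists with probability tending to one.

Define the hat matrix $H_{kl}=\psi_k^\top\hat S^{-1}\psi_l$, and let $h_i$ be the mean of $H_{kk}$ over group $i$. Set
$$\hat w_i=\frac1{1-h_i},\qquad \hat m=\sum_i\frac{n_ih_i}{1-h_i},\qquad \hat\sigma^2=2\sum_{k\ne l}\hat w_k^2\hat w_l^2H_{kl}^2 .$$

The population counterparts of $\psi_k$ and $\hat S_i$ are
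$$\xi_k=n_i^{-1}C_i\operatorname{vech}(V_i^{1/2}Y_kV_i^{1/2}),\qquad \Omega_i=n_i\operatorname{Cov}(\xi_k),\qquad k\in i .$$
Multiplying $C$ and $\zeta$ by an invertible matrix changes neither $WTS$ nor $H$, so we normalize $\sum_i\Omega_i=I$. Put $\Delta=Cv-\zeta$. Define $w_i>0$ and $G$ by
$$w_i=1+\frac{\operatorname{tr}(\Omega_iG)}{n_i},\qquad G=\Big(\sum_i\Omega_i/w_i\Big)^{-1},\tag{3.1}$$
and let
$$\delta_1=\Big|\sum_kw_k^{-1}\,\mathbb E(G^{1/2}\xi_k)^{\otimes3}\Big|_F^2,\qquad u=\sum_kw_k^{-1}\,\mathbb E[(\xi_k^\top G\xi_k)\,\xi_k],$$
$$\delta_2=u^\top Gu,\qquad \delta=\delta_1+\delta_2 .$$
Thus $\delta_1$ and $\delta_2$ are weighted versions of the skewness measures of Mardia (1970) and of Móri, Rohatgi and Székely (1993).

**Theorem 1.** *Let $f\to\infty$.*

*(a) For large $N$, the system (3.1) has a unique solution. The $w_i$ are bounded and $\hat w_i-w_i\to0$ in probability. There is a deterministic $\sigma\asymp\sqrt f$ with $\hat\sigma/\sigma\to1$ in probability. Moreover, $0\le\delta=O(f\min(d,f)/N)$.*

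*(b) If $|\Delta|^2=O(\sqrt f)$, in particular under $\mathcal H_0$, then*
$$\frac{WTS-\hat m-\delta_1-(\Delta-u)^\top G(\Delta-u)}{\hat\sigma}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1).$$

**Corollary 1.** *Under $\mathcal H_0$, $P(WTS>\chi^2_{f;1-\alpha})\to\alpha$ if and only if $f^{3/2}/N\to0$.*

The noncentrality in Theorem 1 is smallest at $\Delta=u$ and not at $\Delta=0$. A change of critical value cannot repair this, so we correct the statistic itself. Let $\hat b_k$ be $1/(1-H_{kk})$ minus its group mean; such leverage weights are familiar from MacKinnon and White (1985). With $\hat u=\sum_k\hat b_k\psi_k$, define
$$WTS^c=(C\hat v-\zeta+\hat u)^\top\check S^{-1}(C\hat v-\zeta+\hat u),$$
$$\hat m^c=\hat m+\sum_k(2\hat w_k\hat b_k+\hat b_k^2)H_{kk}-\sum_{k\ne l}\hat w_k^2\hat w_l^2H_{kl}^3 .$$
The *corrected test* rejects if
$$\frac{WTS^c-\hat m^c}{\hat\sigma}>\frac{\chi^2_{f;1-\alpha}-f}{\sqrt{2f}} .$$
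Write $z=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *For every sequence of hypotheses, with $f$ bounded or not, the rejection probability of the corrected test tends to $\alpha$ under $\mathcal H_0$. If $f\to\infty$, its power against any sequence $\Delta$ is*
$$\Phi(\Delta^\top G\Delta/\sigma-z)+o(1).$$

## 4. Resampling Procedures

### 4.1 Parametric Bootstrap

The parametric bootstrap of Sattler et al. (2019) amounts to drawing $\xi_k^*\sim\mathcal N(0,\hat S_i/(n_i-1))$ for $k\in i$ and studentizing their sum groupwise, as in the WTS. Let $c^*$ be the conditional $(1-\alpha)$-quantile of the result. For $a=1$, it equals $\frac{(N-1)f}{N-f}F_{f,N-f;1-\alpha}$, which is the $F$ calibration of Yuan and Bentler (1999).

**Theorem 3.** *Let $f\to\infty$. If $a=1$, then $c^*=\hat m+z\sigma+o_P(\sqrt f)$. For any $a$, if $f=o(N)$, then*
$$c^*=\hat m+z\sigma-\rho+o_P\big(\sqrt f+f^3/N^2\big),\qquad 
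\rho=\sum_{i,j}\Big(\frac{\operatorname{tr}\Omega_i}{n_i}-\frac{\operatorname{tr}\Omega_j}{n_j}\Big)^2\operatorname{tr}(\Omega_i\Omega_j).$$

This bootstrap misses $\delta$, and it makes a second error $\rho\ge0$. Both errors lead to too many rejections.

### 4.2 Wild Bootstrap

The wild bootstrap uses $W_k\psi_k$ in place of $\xi_k^*$. We take the $W_k$ to be independent random signs and denote the critical value by $c^\star$.

**Theorem 4.** *If $f\to\infty$, then $c^\star=\hat m+z\sigma+o_P(\sqrt f)$. Hence the size of the wild bootstrap test is $\Phi(\delta/\sigma-z)+o(1)$.*

## 5. Type-I-Error and Power for Particular Hypotheses

In this section $d\to\infty$. The coordinates of $Z_k$ are i.i.d., with a law that depends only on the group and has all moments. Let $\nu_i>0$ be the variance of a squared coordinate, so that $\nu_i=2$ under normality.

### 5.1 Type-I-error

**Theorem 5.** *In cases (a)–(c), let $f/N\to c$. Then the size of the wild bootstrap test tends to*
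$$\Phi\big(2Kc\sqrt{1-c}-z\big),$$
*with the following constants $K$. In (a) and (b), the $F$ test has the same limiting size.*

*(a) For $a=1$ and $\mathcal H_0:V_1=V_0$, we have $K=\nu_1+1$.*

*(b) For $a=1$ and the hypothesis that $V_1$ lies in a given linear space of dimension $o(d^2)$, we have $K=1$.*

*(c) For $\mathcal H_0:V_1=\dots=V_a$ with equal $n_i$ and equal $\nu_i$, we have $K=(a-2)/\sqrt{a-1}$.*

*(d) For $\mathcal H_0:V_1=\dots=V_a$ with $\kappa_i$ not all equal, the size tends to $\alpha$*

- *for the $\chi^2$ test if and only if $d^3/N\to0$;*
- *for the parametric bootstrap if and only if $d^{5/2}/N\to0$;*
- *for the wild bootstrap if and only if $d^2/N\to0$.*

*If $d^5/N^2\to\ell<\infty$, the size of the parametric bootstrap test tends to*
$$\Phi\Big(\frac{\ell\,(\sum_i\kappa_i^{-1}-a^2)}{4\sqrt{a-1}}-z\Big).$$

For normal data in case (a), the $F$ test at level $5\%$ has limiting size $14\%$ with ten observations per covariance parameter, and $68\%$ with two. In case (c), skewness cancels for two groups but not for three. This agrees qualitatively with the deterioration that Sattler et al. (2019) observed when they added a third group.

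### 5.2 Power

**Corollary 2.** *In case (a) with $c>0$, let $V_1=(1+td/N)V_0$ for fixed $t$. The WTS with its exact null quantile has limiting power*
$$\Phi\big(2c\sqrt{1-c}\;t(t-2\nu_1)/\nu_1-z\big),$$
*which is below $\alpha$ for $0<t<2\nu_1$. The corrected test has limiting power $\Phi(2c\sqrt{1-c}\;t^2/\nu_1-z)$.*

Thus the WTS behaves as if the covariance matrix had been shrunk by the factor $1-\nu_1d/N$. This is a testing counterpart of the downward bias of optimally weighted covariance structure estimators found by Altonji and Segal (1996).

## 6. Conclusion & Outlook

The liberality of the WTS has two sources. Estimating the weight matrix inflates its mean and variance, and the wild bootstrap reproduces this effect. The skewness of products of observations adds a further shift, which neither bootstrap reproduces. The corrected test removes both for all linear hypotheses, using only the hat matrix.

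The results are asymptotic, and we have not studied their finite-sample accuracy. Assumption (A2) requires all moments. It also excludes elliptical laws whose radius does not concentrate, such as the multivariate $t$. These laws, nonlinear covariance structures, and the parametric bootstrap in balanced multi-group designs with $N\asymp d^2$ remain open.

## 7. Appendix

### 7.1 The Model

We write $X\prec y$, or $X=O_\prec(y)$, if $\|X\|_r\lesssim y$ for every fixed $r$, uniformly in all indices. By Hölder's inequality such bounds can be multiplied. The maximum of $N$ variables that are $\prec y$ is $O_P(N^{1/10}y)$.

Let $F$ be a scalar or vector function of independent variables, and let $F_l$ not depend on the $l$-th variable. Burkholder's and Minkowski's inequalities give the Efron–Stein type bound
$$\|F-\mathbb EF\|_r^2\lesssim\sum_l\|F-F_l\|_r^2 .\tag{7.1}$$

**Lemma 1.** *The upper bounds in (A2) hold if $Z_k$ has independent coordinates with bounded moments of each order, or if it satisfies a Poincaré inequality with bounded constant. In the first case, the lower bound holds if the variances of the squared coordinates are bounded away from zero.*

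**Proof.** Drop the index $k$ and take $\mathcal M$ symmetric. In the first case,
$$\operatorname{Var}\langle A,Y\rangle=\sum_jA_{jj}^2\operatorname{Var}(Z_j^2)+2\sum_{j\ne j'}A_{jj'}^2,$$
which gives the lower bound. Let $Y'$ arise by resampling $Z_j$. Then $\langle A,Y-Y'\rangle\prec|Ae_j|$, and (7.1) gives the first upper bound.

Let $\Pi_j$ project onto the matrices supported on row and column $j$. The quadratic form changes by
$$\langle Y-Y',\Pi_j\mathcal M(Y+Y')\rangle\prec\sqrt d\,|\Pi_j\mathcal M|_F .$$
Since $\sum_j|\Pi_j\mathcal M|_F^2\le2|\mathcal M|_F^2$, the second upper bound follows from (7.1).

A Poincaré inequality implies $\|F-\mathbb EF\|_r\lesssim\|\nabla F\|_r$. Apply this successively to linear forms, to $\langle A,Y\rangle$, and to $\langle Y,\mathcal MY\rangle$. The last two have gradients $2AZ$ and $4(\mathcal MY)Z$. ∎

Put $\theta=\sqrt{f/N}$, $\omega=\sqrt{d/N}$ and $\varepsilon=\theta\omega$. By (A1),
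$$\theta\lesssim1,\qquad \omega^2\lesssim N^{-1/2},\qquad \sqrt N\,\varepsilon\lesssim f^{1/4}.$$

The lower bound in (A2) shows that $\xi_k=L_i(Y_k)/\sqrt N$ for a linear map $L_i$ with $|L_i|\lesssim1$. Likewise $\xi_k=(\Omega_i/n_i)^{1/2}y_k$, where $y_k$ is a bounded linear image of $Y_k$ and is isotropic on the range of $\Omega_i$. Hence, for $x$ distributed as some $\xi_k$ and deterministic $M$,
$$|Mx|\prec\frac{|M|_F}{\sqrt N},\qquad x^\top Mx\prec\frac{\sqrt f\,|M|_F}N,\qquad x^\top Mx-\mathbb E\,x^\top Mx\prec\frac{\sqrt d\,|M|_F}N .\tag{7.2}$$
By duality, for scalar $\vartheta$, assumed centered in the second inequality,
$$|\mathbb E\,\vartheta x|\lesssim\|\vartheta\|_2/\sqrt N,\qquad|\mathbb E\,\vartheta xx^\top|_F\lesssim\sqrt d\,\|\vartheta\|_2/N .\tag{7.3}$$
We often apply (7.2) and (7.3) conditionally.

Lemmas 2–7 use only independence, (A1), and these bounds for $\xi_k$ and $y_k/\sqrt N$. They therefore also hold for Gaussian $\xi_k$, with $d$ replaced by $1$ and with $\delta=0$.

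### 7.2 Proofs

Unless stated otherwise, $f\to\infty$. The first lemma combines a resolvent bound with the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 2.** *There is $c>0$ such that, for large $N$ and each set $J$ with $|J|\le4$, we have $\sum_{k\notin J}\xi_k\xi_k^\top\ge cI$ with probability at least $1-e^{-cN}$.*

**Proof.** It suffices to bound $n^{-1}\sum y_ky_k^\top$ from below within one group. Here $n=n_i$, and $y_k$ has dimension $m\le(1-3\gamma)n$ for some $\gamma>0$. Choose two disjoint blocks outside $J$, of sizes $n'=\lceil(1-2\gamma)n\rceil$ and $n''=\lceil\gamma n\rceil$.

Let $A=n^{-1}\sum y_ky_k^\top$, summed over the first block, and let $A_k$ omit the term $k$. Fix $t>0$ and put $g=n^{-1}\mathbb E\operatorname{tr}(A+t)^{-1}$. Removing one observation changes the trace by at most $1/t$. So (7.1) and (7.2) show that $q_k=n^{-1}y_k^\top(A_k+t)^{-1}y_k$ satisfies $\|q_k-g\|_2\to0$. Since
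$$\sum_k\frac{q_k}{1+q_k}=\operatorname{tr}A(A+t)^{-1}\le m,$$
we get $g\le g_0$ for large $n$, with $g_0$ depending only on $\gamma$.

By McDiarmid's inequality, $\operatorname{tr}(A+t)^{-1}\le(g_0+1)n$ outside an exponentially small event. The eigenvectors of $A$ with eigenvalue at most $t$ then span a space of dimension at most $2t(g_0+1)n$. Let $\mathcal V$ consist of the unit vectors within distance $\sqrt t$ of this space. For unit $v\notin\mathcal V$, we have $v^\top Av\ge t^2$.

For $v\in\mathcal V$ use the second block. By the Paley–Zygmund inequality, $\mathbb E\min(|v^\top y_k|,1)\ge c_1>0$. Symmetrization and contraction give
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_k\big(\min(|v^\top y_k|,1)-\mathbb E\min(|v^\top y_k|,1)\big)\Big|\lesssim\sqrt t\,n .$$
Choose $t$ so that this is at most $c_1n''/4$. McDiarmid's inequality then gives $\inf_{\mathcal V}\sum_k|v^\top y_k|\ge c_1n''/2$ outside an exponentially small event. The Cauchy–Schwarz inequality finishes the proof. ∎

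**Leave-out notation.** Put
$$B_J=\Big(\sum_{k\notin J}\xi_k\xi_k^\top+N^{-10}I\Big)^{-1},\qquad B=B_\emptyset,\qquad P_{kl}=\xi_k^\top B\xi_l,\qquad q_k=\xi_k^\top B_k\xi_k .$$
Lemma 2 gives $|B_J|\prec1$. For weights $\lambda_k$, let $\beta=B\sum_k\lambda_k\xi_k$, and let $\beta_k$ be the same vector computed without observation $k$. Put
$$\eta_k=\xi_k^\top\beta_k,\qquad c_k=\frac{\lambda_k-\eta_k}{1+q_k},\qquad U_\lambda=\sum_{k\ne l}\lambda_k\lambda_lP_{kl}.$$
The Sherman–Morrison formula gives
$$B=B_k-\frac{B_k\xi_k\xi_k^\top B_k}{1+q_k},\quad 1-P_{kk}=\frac1{1+q_k},\quad\beta=\beta_k+c_kB_k\xi_k,\quad\xi_k^\top\beta=\lambda_k-c_k .\tag{7.4}$$
When observation $k$ is added, $\lambda'^\top P\lambda$ and $U_\lambda$ therefore increase by
$$\lambda_k'\lambda_k-\frac{(\lambda'_k-\eta'_k)(\lambda_k-\eta_k)}{1+q_k}\qquad\text{and}\qquad\frac{2\lambda_k\eta_k-\eta_k^2+\varrho_k}{1+q_k},\tag{7.5}$$
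respectively. Here $\eta_k'$ belongs to the weights $\lambda'$, and $\varrho_k=\sum_{l\ne k}\lambda_l^2(\xi_k^\top B_k\xi_l)^2$. By *group weights* we mean bounded deterministic weights that are constant within groups.

In the general proofs we use
$$G=\mathbb EB,\qquad w_i=1+\operatorname{tr}(\Omega_iG)/n_i$$
in place of the solution of (3.1). This is justified after the next lemma. For $x$ distributed as a $\xi_k$ of group $i$, put
$$b(x)=x^\top Gx-(w_i-1),\qquad u_i=\frac{n_i}{w_i}\mathbb E[b(x)x],\qquad g_k=\frac{w_k}{1+q_k}-1 .$$
Then $u=\sum_iu_i$. By (7.2) and (7.3), $b(x)\prec\varepsilon$ and $|u_i|\lesssim\sqrt N\varepsilon$. Finally, let $\sigma_{ij}=\mathbb E\operatorname{tr}(\Omega_iB\Omega_jB)$ and $\sigma^2=2\sum_{i,j}\sigma_{ij}$.

**Lemma 3.** *Let $|J|\le4$, let $x$ be independent of the sample, and let $t,t'$ be deterministic unit vectors.*

*(a) We have $\sigma^2\asymp f$, and*
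$$x^\top(B_J-G)x\prec\frac{\theta^2}{\sqrt N},\qquad t^\top(B_J-G)t'\prec\frac1{\sqrt N},\qquad\operatorname{tr}(\Omega_iB_J\Omega_jB_J)-\sigma_{ij}\prec\sqrt f .$$
*Consequently $g_k\prec\varepsilon$ and $g_k=-b(\xi_k)/w_k+O_\prec(\varepsilon^2+N^{-1/2})$.*

*(b) $|G\sum_i\Omega_i/w_i-I|\lesssim\varepsilon$.*

*(c) For group weights, $|\beta|\prec\sqrt f$, $\eta_k\prec\theta$, $t^\top(\beta-\mathbb E\beta)\prec1$ and $|\mathbb E\beta|\lesssim\sqrt N\varepsilon$. For $\lambda=w$, $|\mathbb E\beta+Gu|=o(f^{1/4})$. The same holds for $\beta_k$.*

**Proof.** (a) By (7.2) and (7.4), removing one observation changes the three quantities by $O_\prec(\theta^2/N)$, $O_\prec(1/N)$ and $O_\prec(\theta^2)$. Apply (7.1), integrating over the sample only. Also $\sigma^2=2\mathbb E\operatorname{tr}B^2\lesssim f$. The lower bound follows from $\operatorname{tr}B^2\ge f^3/(\operatorname{tr}B^{-1})^2$ and Jensen's inequality.

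(b) We have $I-N^{-10}B=\sum_kw_k^{-1}(1+g_k)B_k\xi_k\xi_k^\top$. Test against $t,t'$ and take expectations. The terms containing $g_k$ contribute $O(\varepsilon)$, and $|\mathbb EB_k-G|\lesssim1/N$.

(c) The first three claims follow from (7.1), (7.2) and (7.4). For the others, insert the two estimates of $g_k$ into $\mathbb E\beta=\sum_k(\lambda_k/w_k)\mathbb E[g_kB_k\xi_k]$. For $\lambda=w$ the error is $O(\sqrt N\varepsilon^2+1)$. ∎

With $x_i=-\log w_i$, the solutions of (3.1) are the stationary points of
$$\frac1N\Big[\sum_in_i(e^{x_i}-x_i)+\log\det\sum_ie^{x_i}\Omega_i\Big].$$
By the Cauchy–Binet formula, the determinant is a polynomial in the $e^{x_i}$ with nonnegative coefficients, so its logarithm is convex. The function is thus strongly convex on bounded sets, uniformly in $N$. By Lemma 3(b), its gradient is $O(\varepsilon)$ at the bounded point defined through $\mathbb EB$.

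Hence (3.1) has a unique solution, and the two versions of $(w,G)$ differ by $O(\varepsilon)$. By (7.2) and (7.3), this changes $\delta_1$ by $o(\sqrt f)$ and $u$ by $o(f^{1/4})$. The two versions are therefore interchangeable in all theorems.

Next, for independent $x,y$ from groups $i,j$ and symmetric matrices $M_r$, put
$$\tau(M_1,M_2,M_3)=\mathbb E_{x,y}\prod_{r=1}^3x^\top M_ry .$$
Indicating the groups by subscripts, we have $\delta_1=\sum_{i,j}n_in_j\tau_{ij}(G,G,G)/(w_iw_j)$.

**Lemma 4.** *For $|J|\le4$, $\tau(B_J,B_J,B_J)=\tau(G,G,G)+O_\prec(N^{-2})$.*

**Proof.** The two inequalities in (7.3) give
$$|\tau(vv^\top,M,M')|\lesssim\frac{d\,|v|^2|M||M'|}{N^3},\qquad|\tau(vv^\top,v'v'^\top,M)|\lesssim\frac{|v|^2|v'|^2|M|}{N^3}.$$
Indeed, the first form equals $\operatorname{tr}(KMK'M')$ with $K=\mathbb E[(v^\top x)xx^\top]$ and the analogous $K'$ for $y$. The second equals $\mathbb E[(v^\top x)(v'^\top x)x]^\top M\,\mathbb E[(v^\top y)(v'^\top y)y]$.

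By the first bound, removing an observation changes $\tau(B,B,B)$ by $O_\prec(N^{-5/2})$. In view of (7.1), it remains to treat the mean.

Let $B^{[l]}$ be $B$ with the first $l$ observations replaced by independent copies. Exchanging $\xi_l$ with its copy shows that $\tau(B^{[l-1]}-B^{[l]},B_l,B_l)$ has mean zero. By the second bound and (7.4), replacing $B_l$ by $B$ in this expression costs $O_\prec(N^{-3})$. Summing over $l$ yields
$$\mathbb E\tau(B,B,B)=\mathbb E\tau(G,B,B)+O(N^{-2}).$$
The same argument in the second slot yields $\mathbb E\tau(G,B,B)=\tau(G,G,G)+O(N^{-2})$. ∎

The next lemma is the central step. We derive a differential equation for the characteristic function, as in Tikhomirov (1980), by removing two observations at once. The two-observation formula for $P_{kl}$ is also used by Li et al. (2026) to study the mean.

**Lemma 5.** *Let $U=U_w$. Then $(U-\delta)/\sigma\to\mathcal N(0,1)$ in distribution, $\mathbb EU=\delta+o(\sqrt f)$, and $\mathbb EP_{kl}=O(\sqrt f/N^2)$ for $k\ne l$. Each block sum $\sum_{k\in i,\,l\in j,\,k\ne l}P_{kl}$ is $O_P(\sqrt f)$.*

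**Proof.** Fix distinct $k\in i$ and $l\in j$, and write $x=\xi_k$, $y=\xi_l$. A circle marks quantities computed without both observations. Compute $q_x,g_x,\eta_x,c_x,\varrho_x$ and their analogues for $y$ relative to this reduced sample, with $\lambda=w$. Put $q=x^\top B^\circ y\prec\theta/\sqrt N$. Two applications of (7.4) give
$$w_iw_jP_{kl}=\frac{w_iw_j\,q}{(1+q_x)(1+q_y)-q^2}=q(1+g_x)(1+g_y)+\frac{q^3}{w_iw_j}+O_\prec\Big(\frac{\varepsilon\sqrt f}{N^2}\Big).\tag{7.6}$$
The denominator is at least one, because $q^2\le q_xq_y$.

Write $U=U^\circ+D_x+D_y+D_{xy}$, where $D_x,D_y\prec\theta$ are the increments (7.5) for adding only $x$ or only $y$. If $y$ is added first, then $\eta_x$ changes by $qc_y$ and $q_x$ by $O_\prec(\theta^2/N)$.

Moreover, $\varrho_x=x^\top M^\circ x$ for a matrix with $|M^\circ|\lesssim|B^\circ|$. After adding $y$ it becomes
$$(x-\tilde qy)^\top M^\circ(x-\tilde qy)+w_j^2\tilde q^2,\qquad\tilde q=q/(1+q_y),$$
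which is also a change of $O_\prec(\theta^2/N)$. Therefore
$$D_{xy}=2qc_xc_y+O_\prec(\theta^2/N).$$

Let $\varphi(s)=\exp(\mathrm its/\sqrt f)$, with $t$ in a compact set. Then $\varphi(D_x)-1\prec N^{-1/2}$ and $D_{xy}/\sqrt f\prec1/N$. Up to $O_\prec((\varepsilon+N^{-1/2})\sqrt f/N^2)$, the product $w_iw_jP_{kl}\,\varphi(U-U^\circ)$ thus equals
$$q\,(1+g_x)\varphi(D_x)\,(1+g_y)\varphi(D_y)+\frac{q^3}{w_iw_j}+\frac{2\mathrm it}{\sqrt f}\,q^2\Big(1-\frac{\eta_x}{w_i}\Big)\Big(1-\frac{\eta_y}{w_j}\Big).$$
We integrate these three terms over $x$ and $y$.

The first term gives $v_x^\top B^\circ v_y$, where by Lemma 3(a) and (7.3),
$$v_x=\mathbb E_x[x(1+g_x)\varphi(D_x)]=-\frac{u_i+O_\prec(\sqrt N\varepsilon^2+1)}{n_i}.$$
It therefore equals $(u_i^\top Gu_j+o(\sqrt f))/(n_in_j)$ in $L^1$. The second term is evaluated by Lemma 4.

For the third term, $\mathbb E_{x,y}q^2=\operatorname{tr}(\Omega_iB^\circ\Omega_jB^\circ)/(n_in_j)$, which is evaluated by Lemma 3(a). The matrix $K_x=\mathbb E_x[\eta_xxx^\top]$ satisfies $|K_x|_F\prec\theta\sqrt d/N$. Hence the remaining parts are negligible:
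$$\mathbb E_{x,y}q^2\eta_x=\frac{\operatorname{tr}(K_xB^\circ\Omega_jB^\circ)}{n_j}\prec\frac{\omega f}{N^2},\qquad\mathbb E_{x,y}q^2\eta_x\eta_y=\operatorname{tr}(K_xB^\circ K_yB^\circ)\prec\frac{\omega^2f}{N^2}.$$

All three main terms are deterministic and $O(\sqrt f/N^2)$. Multiply by $\varphi(U^\circ)=\varphi(U)+O_\prec(N^{-1/2})$, take expectations, and sum over $k\ne l$. This gives
$$\mathbb E[U\varphi(U)]=\big(\delta+\mathrm it\sigma^2/\sqrt f\big)\,\mathbb E\varphi(U)+o(\sqrt f).$$
So the characteristic function $\phi$ of $(U-\delta)/\sqrt f$ satisfies $\phi'(t)=-t(\sigma^2/f)\phi(t)+o(1)$, locally uniformly. This proves asymptotic normality.

The case $t=0$ gives the two statements on means. For any group weights, (7.1) and (7.5) give $\operatorname{Var}U_\lambda\lesssim N\theta^2=f$. The bound on block sums follows by polarization. ∎

Let $\Xi$ be the matrix with rows $\xi_k^\top$. Let $\bar h_i,\bar w_i,\bar m,\bar b_k$ be the quantities of Section 3 computed with $P$ in place of $H$. Then $|\bar b|\prec\sqrt N\varepsilon$.

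**Lemma 6.** *(a) We have*
$$\sum_{k\in i,\,l\in j,\,k\ne l}w_k^2w_l^2P_{kl}^2=\sigma_{ij}+o_P(f),\qquad\sum_{k\ne l}w_k^2w_l^2P_{kl}^3=\delta_1+o_P(\sqrt f).$$
*(b) For group weights, $\sum_{k\ne l}\bar b_kP_{kl}\lambda_l=O_P(\sqrt f)$. For $\lambda=w$ this sum is $-\delta+o_P(\sqrt f)$.*

*(c) For deterministic unit vectors $t$,*
$$\sum_{k\ne l}\bar b_k\bar b_lP_{kl}=\delta_2+o_P(\sqrt f),\qquad t^\top B\Xi^\top\bar b=t^\top Gu+o_P(f^{1/4}).$$

**Proof.** (a) By (7.6), we may replace $w_kw_lP_{kl}$ by $q_{kl}=\xi_k^\top B_{kl}\xi_l$. The means of $q_{kl}^2$ and $q_{kl}^3$, given the other observations, were found in Lemmas 3(a) and 4.

For two disjoint pairs, removing all four observations from the inverse changes each $q$ by $O_\prec(\theta^2/N)$ and makes the two conditionally independent. There are only $O(N^3)$ overlapping pairs of pairs. So the sum of the conditionally centered $q_{kl}^r$ has $L^2$ norm $o(N^2(\theta/\sqrt N)^r)$ for $r=2,3$. This proves (a).

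In (b) and (c), we first treat $b_k=1+q_k-w_k$. The $\bar b_k$ differ from the $b_k$ by group constants that are $\prec\varepsilon$. Their effect is negligible by Lemma 3(c), the block sum bound of Lemma 5, and (b) for $b_k$.

(b) The sum equals $-\sum_kg_k\eta_k$. Since $\mathbb E\eta_k=0$ and $\sum_k(1+g_k)\eta_k=\sum_{k\ne l}w_kP_{kl}\lambda_l$, Lemma 5 gives its mean. We show that its variance is $o(f)$.

Let $\mathbb E_k$ integrate over $\xi_k$, and put $Q_k=1-\mathbb E_k$ and $A_k=g_k\eta_k$. Removing observation $l\neq k$ changes $A_k$ by $O_\prec(\varepsilon\theta/\sqrt N+\theta^3/N)$, and this bounds $\|Q_lA_k\|_2$. The $Q_k$ are commuting orthogonal projections, so
$$\mathbb E[Q_kA_k\cdot Q_lA_l]=\mathbb E[Q_kQ_lA_k\cdot Q_kQ_lA_l].$$
This is the usual fluctuation averaging argument of random matrix theory. It gives $\|\sum_kQ_kA_k\|_2^2\lesssim f\varepsilon^2+1$.

It remains to bound the variance of $\mathbb E_kA_k$. Suppressing the omitted index $k$, this variable is $\mathbb E_x[(x^\top\beta)\,g(x^\top Bx)]$ with $g(s)=w_i/(1+s)-1$. Put $v=B_l\xi_l$. Adding observation $l$ changes it by
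$$c_l\,v^\top\mathbb E_x[x\,g(x^\top B_lx)]+\mathbb E_x\big[(x^\top\beta)\big(g(x^\top Bx)-g(x^\top B_lx)\big)\big].$$
The first term is $\prec\varepsilon/N$ by (7.2) and (7.3). In the second term, $x^\top\beta=x^\top\beta_l+O_\prec(\varepsilon)$, and
$$g(x^\top Bx)-g(x^\top B_lx)=\frac{(x^\top v)^2}{w_i(1+q_l)}+O_\prec(\varepsilon/N).$$
Its main part is thus a bounded multiple of $v^\top\mathbb E_x[(x^\top\beta_l)xx^\top]v\prec\theta\sqrt{fd}/N^2\lesssim\varepsilon/N$. By (7.1), $\sum_k\mathbb E_kA_k$ has standard deviation $O(\sqrt N\varepsilon)=o(\sqrt f)$.

(c) By Lemma 3(a), the vectors $(b_k)$ and $(b(\xi_k))$ are at distance $O_P(1)$. We may therefore use the weights $\lambda_k=b(\xi_k)$. For these weights,
$$|\beta_k|\le|B_k|^{1/2}|\lambda|\prec\sqrt N\varepsilon,\qquad\eta_k\prec\varepsilon,\qquad\varrho_k\prec\varepsilon^2 .$$
By (7.1), (7.4) and (7.5), the standard deviations of $U_\lambda$ and $t^\top\beta$ are $O(\sqrt N\varepsilon^2)$ and $O(\varepsilon)$. Their means follow from (7.4), (7.6) and
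$$w_i^{-1}\mathbb E_x[x\,b(x)(1+g_x)]=\big(u_i+O_\prec(\sqrt N\varepsilon^2)\big)/n_i .\qquad∎$$

On the event of Lemma 2, dropping the ridge $N^{-10}$ changes $B$ and $P$ by $O(N^{-10})$. We therefore ignore it in the algebraic identities below. Let $s_i=\sum_{k\in i}\xi_k$ and $s=\sum_is_i$. Let $\Xi_c$ be $\Xi$ centered within groups, and put
$$S=\Xi_c^\top\Xi_c,\qquad T(r)=(s+r)^\top S^{-1}(s+r).$$

**Lemma 7.** *We have $|S^{-1}|=O_P(1)$, and $S^{-1}s=\sum_i\gamma_iBs_i$ with $\gamma_i=w_i+o_P(1)$. If $|\Delta|^2=O(\sqrt f)$, then up to $o_P(\sqrt f)$,*
$$T(\Delta)=\bar m+(U-\delta)+\delta_1+(\Delta-u)^\top G(\Delta-u),$$
$$T(\Delta+\Xi^\top\bar b)=\bar m+\sum_k(2w_k\bar b_k+\bar b_k^2)P_{kk}-\delta_1+(U-\delta)+\Delta^\top G\Delta .$$

**Proof.** Let $\mathbf s=(s_1,\dots,s_a)$, $R=\mathbf s^\top B\mathbf s$ and $D=\operatorname{diag}(n_i)$. By Lemma 5, $R=\operatorname{diag}(n_i\bar h_i)+R_0$ with $R_0=O_P(\sqrt f)$. By Lemma 3(a), $\bar w_i=w_i+O_P(\varepsilon)$. Thus $(D-R)^{-1}=O_P(1/N)$. Woodbury's formula gives
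$$S^{-1}=B+B\mathbf s(D-R)^{-1}\mathbf s^\top B,\qquad S^{-1}s=B\mathbf s\gamma,\qquad\gamma=(D-R)^{-1}D\mathbf 1 .$$
This proves the first sentence of the lemma. Expanding the inverse in $R_0$ gives
$$T(0)=\mathbf 1^\top D\gamma-N=\bar m+\bar w^\top R_0\bar w+O_P(f/N)=\bar m+U+o_P(\sqrt f).\tag{7.7}$$

For both choices of $r$ we have $\mathbf s^\top Br=O_P(\sqrt f)$. This follows from Lemmas 3(c) and 6(b), together with
$$\sum_{k\in i}\bar b_kP_{kk}=\sum_{k\in i}\bar b_k(P_{kk}-\bar h_i)\prec N\varepsilon^2 .$$
Hence $T(r)=T(0)+2r^\top B\mathbf sw+r^\top Br+o_P(\sqrt f)$.

For $r=\Delta$, apply Lemma 3(a) and (c). By Lemma 6, adding $\Xi^\top\bar b$ to $r$ contributes the stated diagonal sum and $-2\delta+\delta_2+2\Delta^\top Gu+o_P(\sqrt f)$. ∎

We now account for the estimated means. Let $\Psi$ have rows $\psi_k^\top$.

**Lemma 8.** *(a) $|\Xi-\Psi|_F$ and $|H-P|_F$ are $O_P(\theta)$, and $\sum_k(H_{kk}-P_{kk})^2=o_P(1)$.*

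*(b) If $|\Delta|^2=O(\sqrt f)$, then $WTS=T(\Delta)+o_P(\sqrt f)$ and $WTS^c=T(\Delta+\Xi^\top\bar b)+o_P(\sqrt f)$.*

**Proof.** *Step 1: the perturbation.* Let $\bar Z_i$ be the group mean of the $Z_k$. Define the $f\times d$ matrix $\Gamma_i$ by $\Gamma_it=L_i(\bar Z_it^\top+t\bar Z_i^\top)/\sqrt N$. Then $\Psi=\Xi_c-E$, where $E$ has rows $\Gamma_i(Z_k-\bar Z_i)$. Also $C\hat v-\zeta=\Delta+s+s'$, with
$$s'=\sum_i\frac1{n_i-1}\Big(s_i-\frac{n_i^2}2\Gamma_i\bar Z_i+\frac{n_i}{\sqrt N}L_i(I)\Big).$$

We have $\Gamma_i^\top v=2L_i^*(v)\bar Z_i/\sqrt N$, and $|M\bar Z_i|\prec|M|_F/\sqrt N$ for deterministic $M$. Hence
$$|\Gamma_i|\prec\omega/\sqrt N,\qquad|\Gamma_i|_F\prec\theta/\sqrt N,\qquad|s'|\prec\min(1,\omega\sqrt f).$$
The matrix with rows $Z_k^\top$ has norm $O_P(\sqrt N)$, because $\mathbb E|\sum_kY_k|_F^2\lesssim Nd^2$. So $|E|=O_P(\omega)$, and $\hat S=(1+O_P(\omega))S$ as quadratic forms.

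Let $\Gamma_i^{(k)}$ be $\Gamma_i$ with $Z_k$ set to zero. It obeys the same bounds, and $|\Gamma_i-\Gamma_i^{(k)}|\prec\omega/N$.

*Step 2: part (a).* Write $F=\Xi-\Psi=M\Lambda^\top$. Here $M$ collects the group indicators and the groupwise centered $Z_k$, while $\Lambda$ collects the $s_i/n_i$ and the $\Gamma_i$. Then
$$|M|=O_P(\sqrt N),\qquad|M|_F=O_P(\sqrt{Nd}),\qquad|\Lambda|_F\prec\theta/\sqrt N,$$
so $|F|_F=O_P(\theta)$. By (7.4), $s_i^\top B\xi_k\prec\theta$. Passing to $\Gamma_i^{(k)}$ and using (7.2), we obtain $|\Lambda^\top B\xi_k|\prec1/N$. Now
$$H-P=H(I-P)-(I-H)P,$$
$$(I-H)P=(I-H)FB\Xi^\top,\qquad H(I-P)=-\Psi\hat S^{-1}F^\top(I-P).$$
This gives $|H-P|_F=O_P(\theta)$. Since $|F^\top(I-P)e_k|\le|E|+O_\prec(\sqrt f/N)$, it also gives $\max_k|(H-P)e_k|=o_P(1)$. Finally,
$$(H-P)_{kk}=|(H-P)e_k|^2-2e_k^\top(I-H)M\Lambda^\top B\xi_k .$$
The sum of squares is therefore at most $o_P(1)+8|M|_F^2\max_k|\Lambda^\top B\xi_k|^2=o_P(1)$.

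In particular $\max_k|H_{kk}-1+1/w_k|=o_P(1)$, and so $|\hat b-\bar b|=o_P(1)$.

*Step 3: two estimates for group weights.* First,
$$|\Gamma_i^\top\beta-\mathbb E\Gamma_i^\top\beta|\prec\theta/\sqrt N,\qquad|\mathbb E\Gamma_i^\top\beta|\lesssim d/N\lesssim N^{-1/2}.\tag{7.8}$$
Indeed,
$$\Gamma_i^\top\beta-\Gamma_i^{(k)\top}\beta_k=c_k\Gamma_i^{(k)\top}B_k\xi_k+\mathbf 1_{\{k\in i\}}\frac{2L_i^*(\beta_k+c_kB_k\xi_k)Z_k}{n_i\sqrt N}\prec\frac\theta N,$$
so (7.1) gives the first bound. The mean is $2\mathbb E[c_kL_i^*(B_k\xi_k)Z_k]/\sqrt N$ for $k\in i$. For a unit vector $t$, the map $v\mapsto L_i^*(v)t$ has bounded norm and rank at most $d$. Thus $|L_i^*(B_k\xi_k)t|\prec\omega$, and $|Z_k|\prec\sqrt d$ gives the second bound.

Second, put $z_i=\sum_{k\in i}(Z_k-\bar Z_i)\,\xi_k^\top\beta$. For deterministic unit vectors $t$,
$$|z_i|=O_P(\sqrt{Nd}),\qquad t^\top z_i=O_P(N\varepsilon+\sqrt N).\tag{7.9}$$
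To see this, note that $|\bar Z_i\,s_i^\top\beta|\prec\omega f\lesssim N\varepsilon$. The rest of $t^\top z_i$ is $\lambda'^\top P\lambda$ with $\lambda'_k=\mathbf 1_{\{k\in i\}}t^\top Z_k$. Since $|\lambda'|\prec\sqrt N$, we have $\eta_k'\prec1$. So its increments (7.5) are $\prec1$, and its variance is $O(N)$.

Further, $\xi_k^\top\beta=\lambda_k(1-1/w_k)+\eta_k/w_k+O_\prec(\varepsilon)$, and
$$\mathbb E[\lambda_k'\eta_k]=\mathbb E[\lambda'_k\xi_k]^\top\mathbb E\beta_k=O(\varepsilon).$$
Hence the mean of $\lambda'^\top P\lambda$ is $O(N\varepsilon)$, uniformly in $t$. Since $N\varepsilon\lesssim\sqrt{Nd}$, both parts of (7.9) follow.

*Step 4: part (b).* Let $x_0=S^{-1}s$. By Lemma 7, it is a combination of the vectors $Bs_i$ with coefficients $O_P(1)$. For any two of these vectors $\beta,\beta'$,
$$E^\top\Xi_c\beta=\sum_i\Gamma_iz_i,\qquad\beta'^\top E^\top\Xi_c\beta=\sum_i(\Gamma_i^\top\beta')^\top z_i .$$
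Split $\Gamma_i^\top\beta'$ into its mean and its fluctuation. Then (7.8) and (7.9) give
$$|Ex_0|+|E^\top\Xi_cx_0|=O_P(1),\qquad|x_0^\top E^\top\Xi_cx_0|+|x_0^\top s'|=O_P(\omega\sqrt f+1).$$
Hence $y=(\hat S-S)x_0$ satisfies $|S^{-1/2}y|=O_P(1)$ and $x_0^\top y=o_P(\sqrt f)$. For any vector $r'$,
$$(s+r')^\top\hat S^{-1}(s+r')=T(0)-x_0^\top y+2x_0^\top r'+(r'-y)^\top\hat S^{-1}(r'-y).$$
The right side is $T(r)+o_P(\sqrt f)$ provided that
$$|S^{-1/2}r|=O_P(f^{1/4}),\qquad|S^{-1/2}(r'-r)|=o_P(f^{1/4}),\qquad x_0^\top(r'-r)=o_P(\sqrt f).$$
These conditions hold for $r=\Delta$ and $r'=\Delta+s'$. They also hold for $r=\Delta+\Xi^\top\bar b$ and $r'=\Delta+s'+\hat u$, because $\Xi^\top\bar b=\Xi_c^\top\bar b$, $|\Xi_cx_0|=O_P(\sqrt f)$, and
$$\hat u-\Xi^\top\bar b=\Xi_c^\top(\hat b-\bar b)-E^\top\hat b .$$
Replacing $\hat S$ by $\check S$ changes either statistic by $O_P(f/N)$. ∎

**Proof of Theorems 1 and 2.** Let $f\to\infty$. Lemma 8(a) gives $n_i(h_i-\bar h_i)=o_P(\sqrt N)$. Since $\sum_in_ih_i=\sum_in_i\bar h_i=f$ and $\hat w_i\bar w_i-1=O_P(\theta^2)$,
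$$\hat m-\bar m=\sum_in_i(h_i-\bar h_i)(\hat w_i\bar w_i-1)=o_P(\sqrt f).$$

The off-diagonal entries of $P$ have $\ell^2$ norm $O_P(\sqrt f)$ and $\ell^3$ norm $O_P(f^{1/6})$, while $|H-P|_F=O_P(1)$. So Lemma 6(a) also holds with $H$ and $\hat w$.

In the diagonal sum of $\hat m^c$, write $\sum_{k\in i}\hat b_kH_{kk}=\sum_{k\in i}\hat b_k(H_{kk}-h_i)$. Both factors have norm $O_P(f^{1/4})$ and change by $o_P(1)$ on passing to $P$. Thus this diagonal sum agrees with that of Lemma 7 up to $o_P(\sqrt f)$.

Lemmas 5, 7 and 8 now give Theorem 1(b), and the power formula of Theorem 2 for $|\Delta|^2=O(\sqrt f)$. By (7.2) and (7.3), $\delta_1\lesssim f^{3/2}/N$ and $\delta_2\lesssim f\min(d,f)/N$. Since $f\le ap$, this completes Theorem 1(a).

Suppose $|\Delta|^2/\sqrt f\to\infty$. Then $\Delta^\top\hat S^{-1}\Delta\ge|\Delta|^4/\Delta^\top\hat S\Delta$, and $\Delta^\top\hat S\Delta=O_P(|\Delta|^2)$. The cross term is
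$$\Delta^\top\hat S^{-1}(s+s'+\hat u)=\Delta^\top x_0+\Delta^\top\hat S^{-1}(s'+\hat u-y)=O_P(|\Delta|f^{1/4}).$$
So the power tends to one. As $G\ge I$ in (3.1), this agrees with the stated formula.

Finally, let $f$ be constant and $\Delta=0$. Then $s\to\mathcal N(0,I)$ in distribution by Lyapunov's theorem, and $\Xi^\top\Xi\to I$ in probability. The bounds $|\Xi-\Psi|_F=O_P(\theta)$ and $|s'|\prec\omega\sqrt f$ did not use $f\to\infty$. Thus $\hat S\to I$ and $\max_kH_{kk}\to0$, so that $\hat u\to0$, $\hat m^c\to f$ and $\hat\sigma^2\to2f$ in probability. Both $WTS$ and $WTS^c$ converge in distribution to $\chi^2_f$. General sequences follow by passing to subsequences. ∎

**Proof of Corollary 1.** Bounded $f$ has just been treated. Let $f\to\infty$. Since $\sum_in_ih_i=f$, the difference $\hat m-f=\sum_in_ih_i^2/(1-h_i)$ is at least $f^2/N$ and is $O_P(f^2/N)$. Also $0\le\delta\lesssim f^2/N$.

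If $f/N\to0$, then $\max_kH_{kk}\to0$ in probability, so $\sigma^2\sim2f$ and Theorem 1 gives the claim. Along a subsequence on which $f/N$ stays away from zero, the size tends to one. ∎

**Proof of Theorem 3.** For $a=1$, we have $h_1=f/N$ and
$$\hat\sigma^2=2\hat w_1^4\sum_kH_{kk}(1-H_{kk})=2f\hat w_1^3(1+o_P(1)).\tag{7.10}$$
The claim follows from the normal approximation to the $F$ distribution.

For general $a$, condition on the data and normalize the bootstrap vectors. Lemmas 2–7 apply to them with $d=1$ and $\delta=0$, for every data sequence with invertible $\hat S$. Mark the resulting quantities with an asterisk, and put $h_i^*=1-1/w_i^*$. Up to $O(\theta^2)$,
$$\operatorname{tr}\Omega_i^*=n_ih_i,\qquad\operatorname{tr}(\Omega_i^*\Omega_j^*)=\operatorname{tr}(\hat S^{-1}\hat S_i\hat S^{-1}\hat S_j)=\sum_{k\in i,\,l\in j}H_{kl}^2 .\tag{7.11}$$
Since $n_ih_i^*=\operatorname{tr}(\Omega_i^*G^*)/w_i^*$, Lemma 3(b) gives
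$$n_i(h_i-h_i^*)=\sum_j\operatorname{tr}(\Omega_i^*G^*\Omega_j^*)(h_i^*-h_j^*)+O(\theta^2\sqrt f).\tag{7.12}$$

Let $\theta\to0$. Then $h_i$ and $h_i^*$ are $O(\theta^2)$, $G^*=I+O(\theta^2)$, and $h_i-h_i^*=O(\theta^4)$. The mean leverages of the bootstrap sample are $h_i^*+O_P(\sqrt f/N)$. By (7.7) and Lemma 5, the bootstrap statistic is asymptotically normal with variance $2f$ and center
$$m^*=f+\sum_i\frac{n_ih_i^{*2}}{1-h_i^*}.$$
From (7.12),
$$\hat m-m^*=\sum_i(2h_i+O(\theta^4))\,n_i(h_i-h_i^*)=\sum_{i,j}(h_i-h_j)^2\operatorname{tr}(\Omega_i^*\Omega_j^*)+o(f\theta^4).$$

It remains to replace empirical quantities by population quantities. We have $\mathbb E|\sum_{k\in i}\xi_k\xi_k^\top-\Omega_i|_F^2\lesssim\theta^2f$. With Lemma 8(a), this gives $|\hat S_i-\Omega_i|_F=o_P(\sqrt f)$, and hence $|\hat S^{-1}\hat S_i-\Omega_i|_F=o_P(\sqrt f)$. By (7.11), $\hat m-m^*=\rho+o_P(f^3/N^2)$. ∎

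**Proof of Theorem 4.** The uncentered hat matrix of the vectors $W_k\psi_k$ has entries $W_kW_lH_{kl}$. Its off-diagonal block sums have conditional second moments at most $2f$. The expansion (7.7) therefore shows that the bootstrap statistic equals
$$\hat m+\sum_{k\ne l}\hat w_k\hat w_lH_{kl}W_kW_l+o_P(\sqrt f).$$
For symmetric $M$ with zero diagonal and $|M|/|M|_F\to0$, the variable $W^\top MW/(\sqrt2|M|_F)$ is asymptotically standard normal (de Jong, 1987). Here $|M|=O_P(1)$ and $2|M|_F^2=\hat\sigma^2$. The size follows from Theorem 1. ∎

**Proof of Theorem 5 and Corollary 2.** The quantities $w,\delta_1,\delta_2$ do not depend on the normalization of $C$. In (a), (c) and (d), affine invariance lets us take $V_i=I$ and $C=A\otimes I_p$, where $A=1$ or $A$ is a full set of contrasts.

Split $\operatorname{vech}Y$ into $y=(Z_rZ_s)_{r<s}$ and $y_0=(Z_r^2-1)_r$. All these coordinates are uncorrelated. Put
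$$Q=A^\top\big(A\operatorname{diag}(1/(n_iw_i))A^\top\big)^{-1}A,\qquad Q^0=A^\top\big(A\operatorname{diag}(\nu_i/(n_iw_i))A^\top\big)^{-1}A .$$
For vectors $\xi,\xi'$ from groups $i,j$,
$$\xi^\top G\xi'=\frac{Q_{ij}\,y^\top y'+Q^0_{ij}\,y_0^\top y_0'}{n_in_j}.$$

For independent observations, $\|y^\top y'\|_3=O(d)$ and $\|y_0^\top y_0'\|_3=O(\sqrt d)$. A product of three coordinates of $y$ has nonzero mean only if the three index pairs form a triangle or coincide. Hence $\mathbb E(y^\top y')^3=d^3+O(d^2)$.

Similarly, $\mathbb E[(Z_r^2-1)|y|^2]=(d-1)\nu_i$. All coordinates of $\mathbb E[y|y|^2]$, $\mathbb E[y|y_0|^2]$ and $\mathbb E[y_0|y_0|^2]$ are bounded. Put $e_i=d\nu_iQ_{ii}/(n_i^2w_i)$. Then $u=(Ae)\otimes\operatorname{vech}I$, up to a vector whose squared $G$-norm is $o(d^3/N)$. Up to $o(d^3/N)$,
$$\delta_1=d^3\sum_{i,j}\frac{Q_{ij}^3}{n_i^2n_j^2w_iw_j},\qquad\delta_2=d\,e^\top Q^0e .\tag{7.13}$$
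In (a)–(c), all $w_i$ equal $w=1/(1-f/N)$, and $\sigma^2\sim2fw^3$ as in (7.10).

*(a) and Corollary 2.* Here $Q=Nw$, $Q^0=Nw/\nu_1$ and $e=\nu_1d/N$. Thus $\delta\sim(1+\nu_1)d^3w/N$ and $\sigma\sim dw^{3/2}$. Under the alternative of Corollary 2, up to $o(d)$,
$$\Delta^\top G\Delta=\frac{t^2d^3w}{N\nu_1},\qquad\Delta^\top Gu=\frac{td^3w}N .$$
Theorems 1–4 give the claims.

*(b)* Let $\tilde y=(y,y_0/\sqrt{\nu_1})$. Then $\xi^\top G\xi'=(w/N)\,\tilde y^\top\Pi\tilde y'$ for an orthogonal projection $\Pi$ of corank $o(d^2)$. Since $\|\tilde y^\top(I-\Pi)\tilde y'\|_3=o(d)$, we still have $\delta_1\sim d^3w/N$.

By (A2), $\mathbb E[(\tilde y^\top\Pi\tilde y)\tilde y]$ equals $\mathbb E[|\tilde y|^2\tilde y]$ up to $o(d^{3/2})$. To this accuracy it is a multiple of $\operatorname{vech}I$. The projection $\Pi$ annihilates that vector, because $C\operatorname{vech}V_1=0$. Hence $\delta_2=o(d^3/N)$.

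*(c)* Here $Q=(Nw/a)(I-\mathbf 1\mathbf 1^\top/a)$ and $Ae=0$. So (7.13) gives
$$\delta=(a-1)(a-2)\,d^3w/N+o(d^3/N),$$
while $f\sim(a-1)d^2/2$.

*(d)* The statement on the $\chi^2$ test is Corollary 1. If $d^2/N\to0$, then $\delta=o(\sigma)$, and the wild bootstrap is asymptotically correct. In the normalization of Section 3,
$$\operatorname{tr}\Omega_i\sim p(1-\kappa_i),\qquad\operatorname{tr}(\Omega_i\Omega_j)\sim p\kappa_i\kappa_j\quad(i\ne j).$$
Thus $\rho\sim2p^3(\sum_i\kappa_i^{-1}-a^2)/N^2$. The bracket is positive because the $\kappa_i$ are not all equal. Since $\sigma\sim d\sqrt{a-1}$, Theorem 3 settles the parametric bootstrap in this regime.

It remains to show that both bootstraps fail along any subsequence with $d^2\asymp N$. We may assume that the $w_i$ converge.

For the wild bootstrap, the sum in (7.13) is the squared norm of a symmetric tensor. This tensor represents the cubic form $\sum_it_i^3/(n_i^2w_i)$ on $\{\sum_it_i=0\}$. So $\delta_1\gtrsim d^3/N\asymp\sigma$, unless the limiting form $\sum_it_i^3/(\kappa_i^2w_i)$ vanishes identically there.

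Vanishing forces all $\kappa_i^2w_i$ to be equal. For $a\ge3$, the form is then nonzero at $(2,-1,-1,0,\dots,0)$. For $a=2$, (3.1) gives $n_i^2(w_i-1)=pQ_{ii}+o(N^2)$ with $Q_{11}=Q_{22}$. Hence $\kappa_1^2w_1-\kappa_2^2w_2\to\kappa_1^2-\kappa_2^2\ne0$. In both cases Theorem 4 gives a size bounded away from $\alpha$.

The parametric bootstrap statistic is $\sum_in_i(w_i^*-1)+o_P(N)$. Put $M_r=\sum_i(w_i^*)^r\Omega_i^*$. The block matrix
$$\begin{pmatrix}M_1&I\\I&M_{-1}\end{pmatrix}=\sum_i\begin{pmatrix}w_i^*&1\\1&1/w_i^*\end{pmatrix}\otimes\Omega_i^*$$
is positive semidefinite, so $M_{-1}^{-1}\le M_1$. By Lemma 3(b), $G^*=M_{-1}^{-1}+o(1)$. Convexity of $h\mapsto h/(1-h)$ now gives, up to $o(N)$,
$$\begin{aligned}\hat m-\sum_in_i(w_i^*-1)&\ge\sum_in_iw_i^{*2}(h_i-h_i^*)=\operatorname{tr}M_2-\operatorname{tr}(M_1G^*)\\&\ge\operatorname{tr}M_2-\operatorname{tr}M_1^2=\frac12\sum_{i,j}(w_i^*-w_j^*)^2\operatorname{tr}(\Omega_i^*\Omega_j^*).\end{aligned}$$

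For $i\ne j$, Jensen's inequality gives
$$\sigma_{ij}\ge\operatorname{tr}(\Omega_iG\Omega_jG)-o(N)\ge\frac{pQ_{ij}^2}{n_in_j}-o(N)\gtrsim N,$$
since $Q_{ij}=-n_iw_in_jw_j/\sum_{i'}n_{i'}w_{i'}$. By (7.11) and Lemma 6(a) for $H$, we get $\operatorname{tr}(\Omega_i^*\Omega_j^*)\gtrsim N$ with probability tending to one.

If the $w_i^*$ were asymptotically equal, then by (7.12) the $h_i$, and thus the $w_i$, would be too. In that case (3.1) would force all $(1-\kappa_i)/\kappa_i$ to be equal, which is excluded. So $\hat m-c^*\gtrsim N$ with probability tending to one, and the size tends to one. ∎
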